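\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,linkcolor=red]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}

\title{PDE snapshots and the Fourier ratio on every grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorems of A.~Iosevich, J.~Iosevich, Palsson, and Yavicoli that the Fourier ratio
$$
FR(g)=\frac{\|\widehat g\|_1}{\|\widehat g\|_2}
$$
of a discretized wave or heat snapshot is bounded independently of the grid size. Both theorems follow from one inequality, whose proof uses only Parseval's identity and Cauchy--Schwarz. No Riemann sum, aliasing formula, or lower bound for the sampled energy is needed.

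The conclusions are also stronger. They hold on every grid, they have no discretization error term, and the constant for the wave equation does not depend on time. The same inequality gives an improved bound for the discretized initial data.
\end{abstract}

\maketitle

\section{Introduction}

The aim of this note is to derive the main results of \cite{IIPY} from a single elementary inequality. Those results concern the samples $g(x)=F(x/N)$, $x\in\Z_N^d$, of a periodic function $F$. They state that $FR(g)$ stays bounded as $N$ grows when $F$ is a fixed-time solution of the wave equation in dimension three, or of the heat equation in any dimension. The Fourier ratio was developed in \cite{A2025} and applied to sampled smooth functions in \cite{IPY}. By the theory of $\ell^1$ recovery \cite{CRT06,RV08}, a bound for it is also a bound for the number of random samples needed to reconstruct $g$.

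\subsection{Earlier arguments}

The proof in \cite{IIPY} treats the two halves of the ratio separately. For the numerator, each discrete Fourier coefficient is bounded by summation by parts or by an estimate for its aliasing sum. For the denominator, the sampled energy is compared with $\int|F|^2$ by a Riemann sum. This last step requires a fine grid, namely
\begin{equation}\label{eq:fine}
N\|F\|_{L^2}^2\ge 4C_d\|F\|_{C^2}^2
\end{equation}
for a certain dimensional constant $C_d$.

Two shorter treatments of the numerator are known. One is the classical consequence of the aliasing formula that sampling does not increase the $\ell^1$ norm of the normalized Fourier coefficients; see \cite[Lemma 3.3]{Ohr} for $d=1$. The other is the discrete energy argument of Alberti, Housholder, Iosevich, Miller, and Palsson \cite{AHIMP}, which is the closest later work to this note and gives a bound independent of $N$ for $C^2$ functions on the square. Both leave the denominator to be estimated. In \cite{AHIMP} this is done by a Riemann sum under a hypothesis like \eqref{eq:fine}, or by passing to a translate of the grid that depends on the function.

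\subsection{Avoiding the denominator}

Our observation is that the sampled energy need not be bounded away from zero. If $F$ is uniformly within $\delta$ of a trigonometric polynomial that the grid resolves, then
$$
\|F\|_{L^2}\le N^{-d/2}\|\widehat g\|_2+2\delta .
$$
We multiply this inequality by $FR(g)$. In the first term the denominator cancels. In the second, the trivial bound $FR(g)\le N^{d/2}$ is enough, because $\delta$ is small when $F$ is smooth.

The remaining ingredients are classical. Comparing discrete and continuous $L^2$ norms through a uniform approximant is the argument of Erd\H{o}s and Tur\'an \cite{ET37} for mean convergence of interpolation. Summing Fourier coefficients by Cauchy--Schwarz and Parseval is the idea behind Bernstein's theorem \cite[Chapter I, \S6]{Kat}. For the initial data we also use Jackson's kernel \cite{Jac}. We prove what we need from each of these.

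\subsection{Organization and main results}

Section \ref{sec:notation} fixes notation. Section \ref{sec:main} states the bounds for initial data, wave snapshots, and heat snapshots, which contain Proposition 4.1, Theorem 4.7, and Theorem 4.13 of \cite{IIPY}, respectively. It also records the consequence for recovery. As in \cite{IIPY}, that consequence uses a quoted random sampling theorem, which plays no part in the Fourier ratio bounds. Section \ref{sec:proofs} contains the proofs.

\section{Notation and discrete Fourier transform}\label{sec:notation}

Let $d\ge1$ and $N\ge2$ be integers. For $h:\Z_N^d\to\mathbb C$ put
$$
\widehat h(m)=N^{-d/2}\sum_{x\in\Z_N^d}e^{-2\pi i x\cdot m/N}h(x),
\qquad
FR(h)=\frac{\|\widehat h\|_1}{\|\widehat h\|_2},
$$
with $FR(0)=0$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ use counting measure, so $\|\widehat h\|_2=\|h\|_2$. By Cauchy--Schwarz, every vector $v$ with $N^d$ entries satisfies
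\begin{equation}\label{eq:trivial}
\|v\|_1\le N^{d/2}\|v\|_2,
\qquad\text{and in particular}\qquad
FR(h)\le N^{d/2}.
\end{equation}
We represent the frequencies in $\Z_N^d$ by the points of the box
$$
Q=\Z^d\cap[-N/2,N/2)^d .
$$

Functions on $\T^d=\mathbb R^d/\Z^d$ are identified with $1$-periodic functions. The \emph{discretization} of a continuous function $F$ on $\T^d$ is $g(x)=F(x/N)$, $x\in\Z_N^d$. The norms $\|\cdot\|_{L^p}$ are taken on $\T^d$, and $\|F\|_{C^s}=\max_{|\alpha|\le s}\|\partial^\alpha F\|_{L^\infty}$. We write $|k|$ for the Euclidean norm and $C_d$ for constants that depend only on $d$.

The Fourier coefficients of the initial data $f$ are denoted by $a_k$, $k\in\Z^d$. For $t>0$ the wave and heat snapshots are
\begin{align*}
U_tf(u)&=ta_0+\sum_{k\ne0}\frac{\sin(2\pi t|k|)}{2\pi|k|}\,a_k\,e^{2\pi ik\cdot u},\\
H_tf(u)&=\sum_{k}e^{-4\pi^2t|k|^2}a_k\,e^{2\pi ik\cdot u}.
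\end{align*}

\section{Main theorems}\label{sec:main}

\subsection{A Fourier ratio bound for discretized initial data}

\begin{proposition}[Initial data on every grid]\label{prop:init}
Let $f\in C^2(\T^d)$ be nonzero and let $g$ be its discretization. For every $N\ge2$,
$$
FR(g)\le\frac{\left|\int_{\T^d}f\right|}{\|f\|_{L^2}}+C_d\,T_d(N)\frac{\|f\|_{C^2}}{\|f\|_{L^2}},
\qquad
T_d(N)=
\begin{cases}
1,&d\le3,\\
\sqrt{\log N},&d=4,\\
N^{d/2-2},&d\ge5.
\end{cases}
$$
\end{proposition}

\begin{remark}[Comparison for the initial data]
Proposition 4.1 of \cite{IIPY} assumes \eqref{eq:fine} for $F=f$ and has the growth factor $S_d(N)$, equal to $1$, $\log N$, and $N^{d-2}$ for $d=1$, $d=2$, and $d\ge3$. It follows from Proposition \ref{prop:init} because $T_d(N)\le2S_d(N)$. In particular, the growth of order $N$ that appears there for $d=3$ comes from the method of estimation and not from the data. The three regimes of $T_d$ are those identified in \cite[Section 2.1]{AHIMP}.
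\end{remark}

\subsection{A Fourier ratio bound for fixed-time wave snapshots}

\begin{theorem}[Wave snapshots on every grid]\label{thm:wave}
There is an absolute constant $C$ with the following property. Let $f\in C^3(\T^3)$ and $t>0$, suppose that $U_tf\not\equiv0$, and let $g_t$ be the discretization of $U_tf$. For every $N\ge2$,
$$
FR(g_t)\le\frac{\left|\int_{\T^3}U_tf\right|}{\|U_tf\|_{L^2}}+C\,\frac{\|f\|_{C^3}}{\|U_tf\|_{L^2}}.
$$
\end{theorem}

\begin{remark}[Comparison for the wave equation]
Theorem 4.7 of \cite{IIPY} assumes \eqref{eq:fine} for $F=U_tf$ and concludes that
$$
FR(g_t)\le2\frac{\left|\int_{\T^3}U_tf\right|}{\|U_tf\|_{L^2}}+\Bigl(C_1(t)+\frac{C_2(t)}N\Bigr)\frac{\|f\|_{C^3}}{\|U_tf\|_{L^2}}.
$$
Theorem \ref{thm:wave} gives this with $C_1(t)=C$ and $C_2(t)=0$, and without \eqref{eq:fine}.
\end{remark}

\subsection{A Fourier ratio bound for fixed-time heat snapshots}

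\begin{theorem}[Heat snapshots on every grid]\label{thm:heat}
Let $f\in L^1(\T^d)$ be nonzero, let $t>0$, and let $g_t$ be the discretization of $H_tf$. For every $N\ge2$,
$$
FR(g_t)\le\frac{\left|\int_{\T^d}H_tf\right|}{\|H_tf\|_{L^2}}+C(d,t)\frac{\|f\|_{L^1}}{\|H_tf\|_{L^2}},
$$
where $C(d,t)=3\sum_{k\in\Z^d\setminus\{0\}}|2k|^{d/2}e^{-4\pi^2t|k|^2}<\infty$.
\end{theorem}

\begin{remark}[Comparison for the heat equation]
Theorem 4.13 of \cite{IIPY} assumes $f\in C^2$ and \eqref{eq:fine} for $F=H_tf$. Its bound has a factor $2$ in the first term, the larger norm $\|f\|_{C^2}$ in the second, and an additional term of order $1/N$. It is therefore contained in Theorem \ref{thm:heat}.
\end{remark}

\subsection{Sampling and recovery}

Put $D=N^d$, and for nonempty $X\subset\Z_N^d$ write $\|w\|_{L^2(X)}^2=|X|^{-1}\sum_{x\in X}|w(x)|^2$. We quote the following case of Theorem 1.6 in the preprint \cite{BIK}. It is obtained by taking the character matrix of $\Z_N^d$, distortion $1/8$, and failure exponent $1$.

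\begin{theorem}[Burstein--Iosevich--Krause]\label{thm:BIK}
There is an absolute constant $C_0$ with the following property. Let $1\le s\le D$, and let $m$ be an integer with
$$
C_0\,s\log(2s)\log(2eD/s)\le m\le D/2.
$$
If $Y$ is a uniformly random $m$-element subset of $\Z_N^d$, then with probability at least $1-C_0/D$ every $w$ with $FR(w)^2\le s$ satisfies $\|w\|_2^2\le\frac87D\|w\|_{L^2(Y)}^2$.
\end{theorem}

\begin{corollary}[Recovery of wave and heat snapshots]\label{cor:recovery}
Let $g_t$ be as in Theorem \ref{thm:wave} or Theorem \ref{thm:heat}, with $f$ real-valued, and let $r\ge1$ be at least the bound for $FR(g_t)$ given there. Let $0<\eps<1/2$, and let $X$ be a uniformly random $M$-element subset of $\Z_N^d$, where
$$
C\frac{r^2}{\eps^2}\log^2(r/\eps)\log D\le M\le D
$$
and $C$ is a large absolute constant. With probability at least $1-D^{-1/2}$, every solution $g_t^*$ of
$$
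\min_{q:\Z_N^d\to\mathbb R}\|\widehat q\|_1
\qquad\text{subject to}\qquad
\|g_t-q\|_{L^2(X)}\le\eps D^{-1/2}\|g_t\|_2
$$
satisfies $\|g_t^*-g_t\|_2\le2\eps\|g_t\|_2$.
\end{corollary}

\begin{remark}[Normalization of the constraint]
Corollary \ref{cor:recovery} corresponds to Theorems 4.16 and 4.17 of \cite{IIPY}. The factor $D^{-1/2}$ is not printed there, but it is needed because $\|\cdot\|_{L^2(X)}$ is an average and $\|\cdot\|_2$ is a sum. Without it, $q=0$ would be the minimizer for $g_t\equiv1$ whenever $\eps\sqrt D\ge1$.
\end{remark}

\section{Proofs}\label{sec:proofs}

The three Fourier ratio bounds are independent applications of one lemma.

\subsection{The basic inequality}

\begin{lemma}[Fourier ratio and uniform approximation]\label{lem:main}
Let $F$ be continuous on $\T^d$ and let $g$ be its discretization. For every trigonometric polynomial $P(u)=\sum_{k\in Q}p_ke^{2\pi ik\cdot u}$,
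\begin{equation}\label{eq:main}
FR(g)\|F\|_{L^2}\le\|p\|_1+3N^{d/2}\|F-P\|_{L^\infty}.
\end{equation}
In particular, if $F(u)=\sum_{k\in\Z^d}b_ke^{2\pi ik\cdot u}$ and $\sum_k|k|^{d/2}|b_k|<\infty$, then
\begin{equation}\label{eq:series}
FR(g)\|F\|_{L^2}\le\Bigl|\int_{\T^d}F\Bigr|+3\sum_{k\ne0}|2k|^{d/2}|b_k|.
\end{equation}
\end{lemma}

\begin{proof}
Put $\delta=\|F-P\|_{L^\infty}$ and $c_k=N^{-d/2}\widehat g(k)$ for $k\in Q$. By Fourier inversion,
$$
(F-P)(x/N)=\sum_{k\in Q}(c_k-p_k)e^{2\pi ik\cdot x/N},
$$
so Parseval's identity on the grid gives $\|c-p\|_2\le\delta$. Parseval's identity on the torus gives $\|P\|_{L^2}=\|p\|_2$, and hence
$$
\|F\|_{L^2}\le\|p\|_2+\delta\le\|c\|_2+2\delta .
$$
Multiply by $FR(g)$. Since $FR(g)\|c\|_2=\|c\|_1$, two applications of \eqref{eq:trivial}, first to $FR(g)$ and then to $c-p$, give
$$
FR(g)\|F\|_{L^2}\le\|c\|_1+2N^{d/2}\delta\le\|p\|_1+3N^{d/2}\delta .
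$$

For \eqref{eq:series} take $p_k=b_k$, so that $p_0=\int F$ and $\delta\le\sum_{k\notin Q}|b_k|$. Then use $1\le|2k|$ for $k\in Q\setminus\{0\}$ and $N\le|2k|$ for $k\notin Q$.
\end{proof}

\subsection{Fourier ratio theorems}

\begin{proof}[Proof of Proposition \ref{prop:init}]
Let $n=\lceil N/4\rceil$ and consider the Fej\'er kernel
$$
K(v)=\sum_{|j|<n}\Bigl(1-\frac{|j|}n\Bigr)e^{2\pi ijv}=\frac{\sin^2(\pi nv)}{n\sin^2(\pi v)} .
$$
It has integral $1$. For $|v|\le1/2$ we have $|\sin\pi v|\ge2|v|$, so $v^2K(v)\le1/(4n)$. Its $2n-1$ coefficients sum to $n$, so $\int_\T K^2\ge n^2/(2n-1)\ge n/2$. Therefore Jackson's kernel
$$
J(u)=\prod_{i=1}^d\frac{K(u_i)^2}{\int_\T K^2}
\qquad\text{satisfies}\qquad
\int_{[-1/2,1/2]^d}|u|^2J(u)\,du\le\frac d{2n^2}\le\frac{8d}{N^2}.
$$
This kernel is even and nonnegative, and it has integral $1$. Its frequencies lie in $Q$ because $2(n-1)<N/2$.

Take $P=f*J$, so that $|p_k|\le|a_k|$. In the Taylor expansion of $f(y-u)-f(y)$, the linear term integrates to zero against $J$ over $[-1/2,1/2]^d$, and the remainder is at most $C_d|u|^2\|f\|_{C^2}$. Thus $\|f-P\|_{L^\infty}\le C_dN^{-2}\|f\|_{C^2}$. By Cauchy--Schwarz and Parseval,
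$$
\sum_{k\in Q\setminus\{0\}}|a_k|
\le\Bigl(\sum_{k\in Q\setminus\{0\}}|k|^{-4}\Bigr)^{1/2}\frac{\|\Delta f\|_{L^2}}{4\pi^2}
\le C_d\Bigl(\sum_{j=1}^Nj^{d-5}\Bigr)^{1/2}\|f\|_{C^2},
$$
where we grouped the frequencies according to $j=\max_i|k_i|$. The last square root and $N^{d/2-2}$ are both at most $C_dT_d(N)$, so \eqref{eq:main} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wave}]
The coefficients of $F=U_tf$ satisfy $|b_k|\le|a_k|/|k|$ for $k\ne0$. By Cauchy--Schwarz,
$$
\sum_{k\ne0}|k|^{3/2}|b_k|\le\sum_{k\ne0}|k|^{1/2}|a_k|
\le\Bigl(\sum_{k\ne0}|k|^{-5}\Bigr)^{1/2}\Bigl(\sum_{k}|k|^6|a_k|^2\Bigr)^{1/2}.
$$
The first factor is a finite absolute constant, since the sum is over $\Z^3$. By Parseval, the second equals $(2\pi)^{-3}\|\nabla\Delta f\|_{L^2}\le\|f\|_{C^3}$. Now apply \eqref{eq:series}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:heat}]
The coefficients of $F=H_tf$ satisfy $|b_k|\le e^{-4\pi^2t|k|^2}\|f\|_{L^1}$. Apply \eqref{eq:series}.
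\end{proof}

\subsection{Recovery}

\begin{proof}[Proof of Corollary \ref{cor:recovery}]
This is the usual deduction; compare \cite[Corollary 1.2]{BIK}. Let $Y$ be a uniformly random subset of $X$ with $m=\lfloor M/2\rfloor$ elements. Then $Y$ is a uniformly random $m$-element subset of $\Z_N^d$. If $C$ is large enough, the assumption on $M$ implies the hypotheses of Theorem \ref{thm:BIK} with $s=r^2/\eps^2$, as well as $M\le3m$ and $D\ge C_0^2$. The conclusion of that theorem thus holds with probability at least $1-D^{-1/2}$, and we assume that it does.

Put $w=g_t^*-g_t$. Since $g_t$ satisfies the constraint, $\|\widehat w\|_1\le2\|\widehat{g_t}\|_1\le2r\|g_t\|_2$. If $\|w\|_2>2\eps\|g_t\|_2$, then $FR(w)\le r/\eps$, and so
$$
\|w\|_2^2\le\tfrac87D\|w\|_{L^2(Y)}^2\le\tfrac{24}7D\|w\|_{L^2(X)}^2\le4\eps^2\|g_t\|_2^2 ,
$$
a contradiction.
\end{proof}

\end{document}
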